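# The Cost of Flexible Inexact Inner Iterations: Tight Bounds and a Sharp Threshold for Smooth Weakly Convex Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal alternating direction method (IPAD) of Wang, Liu, Song and Su allows any solver for its subproblems. The solver stops when the residual is at most $C$ times the distance travelled. We determine how many gradient queries the best solver needs to pass this test on smooth subproblems of unrestricted dimension. Suppose the curvature lies in $[-\rho,L]$, where $0\le\rho\le L$ and $L\ge1200C$, and let $R$ bound the initial gap relative to the initial gradient. For sufficiently large $R$ the cost is, up to absolute constants,

$$\sqrt{\tfrac LC}\log\tfrac{2C}{C-\rho},\qquad \sqrt{\tfrac LC}\log\log R,\qquad \tfrac{\rho\sqrt{L(\rho-C)}}{C^2}\log R$$

for $\rho<C$, $\rho=C$ and $\rho>C$, respectively. The lower bounds cover randomized solvers, and deterministic solvers attain them. Now consider smooth two-block problems that are $m$-weakly convex in each block, with a sufficiently large Lipschitz constant. On these, IPAD with proximal parameter $\eta>2C$ admits a dimension-free bound on its total work exactly when $m<\eta+C$.

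## 1. Introduction

Many models in vision and learning have the form

$$\min_{x,y}\ \Psi(x,y)=f(x)+g(y)+H(x,y),\tag{1}$$

with $H$ smooth and all three terms possibly nonconvex. IPAD [1] updates the blocks in turn. Each update adds a proximal term with parameter $\eta$ and runs an inner scheme until a relative error test with tolerance $C$ holds.

The framework is flexible in two ways: the inner scheme is arbitrary, and the only condition on the parameters is $\eta>2C$. In particular, $\eta$ need not make the subproblem convex. The analysis in [1] concerns the outer iterates, while its experiments show inner loops of very different lengths.

We ask how far a better inner scheme could improve the method. Standard lower bounds for stationary points do not answer this, because the tolerance is not fixed. It grows as the solver moves away from its starting point, and a solver can exploit that.

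### 1.1 Contributions

1. We determine the dimension-free query complexity of the test on smooth weakly convex subproblems, for $L\ge1200C$ and large $R$ (Theorem 1). The result is tight in all four parameters. The cost stays bounded past the loss of convexity, becomes doubly logarithmic at $\rho=C$, and is logarithmic beyond.

2. We introduce a chain of slowly curving convex constraints, which gives the lower bounds below, at and just above the threshold. We also give inner schemes that match these bounds by searching over scales.

3. We deduce the threshold $m=\eta+C$ for a uniform bound on the total work of IPAD on smooth problems with a large Lipschitz constant (Theorem 2). We also bound the inner loop of the proximal gradient scheme for nonsmooth penalties, including $\ell_0$ (Proposition 1).

## 2. Related Work

### 2.1 Relative Error Tests for Inner Iterations

Constant relative tolerances for proximal steps were developed for monotone and convex problems in [3, 4]. Attouch, Bolte and Svaiter [2] combine a relative error condition with sufficient decrease for Kurdyka–Łojasiewicz (KŁ) functions. Tight analyses of what an accepted step achieves appear in [7, 8].

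The closest upper bounds on the cost of producing such a step are those of Paquette et al. [5] and Kong, Melo and Monteiro [6]. Their guarantees use a proximal parameter large enough to make the subproblem strongly convex. Our basic scheme applies this device inside the subproblem. On its own, it gives only a logarithmic bound near the threshold.

### 2.2 Lower Bounds for Nonconvex Problems

Lower bounds for a fixed stationarity tolerance are known for smooth functions [9] and for weakly convex functions [10, 11]. The closest construction to ours is that of Yue, Fang and Lin [12]. They use a chain with geometrically decreasing weights to prove an $\Omega(\kappa\log(1/\varepsilon))$ bound for Polyak–Łojasiewicz functions with condition number $\kappa$; see also [13].

Our construction for $\rho\gg C$ adapts this idea with increasing weights. Near $\rho=C$ constant factors in the curvature cannot be lost, and a different construction is needed. To treat randomized solvers we use flat regions and random rotations, following [14, 9]. We know of no earlier tight bound for the test on nonconvex subproblems.

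## 3. The Complexity Framework

### 3.1 Inexact Proximal Subproblems

Move the previous iterate to the origin. The $x$-subproblem of IPAD is then to minimize

$$G(x)=f(x^{t-1}+x)+H(x^{t-1}+x,y^{t-1})+\tfrac\eta2\|x\|^2,$$

and the $y$-subproblem is analogous. The stopping rule of [1] takes the following form.

**Criterion 1.** A point $x$ is *accepted* if $\|e\|\le C\|x\|$ for some $e\in\partial G(x)$. Otherwise it is *rejected*.

**Assumption 1.** The function $G:\mathbb R^d\to\mathbb R$ is $C^1$, and $0\le\rho\le L$. Both $G+\frac\rho2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-G$ are convex. Moreover $\nabla G(0)\neq0$ and

$$L\,(G(0)-\inf G)\le R\,\|\nabla G(0)\|^2 .\tag{2}$$

### 3.2 Arbitrary Inner Iteration Schemes

An inner scheme knows $L,\rho,C,R$. It chooses query points adaptively, possibly at random, and receives $G$ and $\nabla G$ at each of them.

Let $\mathsf N$ be the least $n$ with the following property. In every dimension there is a scheme which, for every $G$ satisfying Assumption 1, has an accepted point among its first $n$ queries with probability at least $1/2$.

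### 3.3 Complexity Analyses

**Theorem 1.** *Let $0\le\rho\le L$ and $L\ge1200C$. There is $R_0=R_0(L/C,\rho/C)$ such that, for all $R\ge R_0$,*

$$\mathsf N\asymp\begin{cases}\sqrt{L/C}\ \log\dfrac{2C}{C-\rho},&\rho<C,\\[2mm] \sqrt{L/C}\ \log\log R,&\rho=C,\\[2mm] \dfrac{\rho\sqrt{L(\rho-C)}}{C^2}\ \log R,&\rho>C.\end{cases}$$

*The implied constants are absolute, and deterministic schemes attain the upper bounds. The lower bounds hold even if each query reveals the germ of $G$ at the query point.*

Dividing $G$ by $C$, we may take $C=1$. The theorem rests on three lemmas, all with $C=1$ and $L\ge1200$. They are proved in Appendices A and B.

**Lemma 1.** *Let $\rho\le3/2$, let $\nu\ge1$ be an integer, and let $0<\omega\le1/2$. If*

$$64\omega^2<\rho^2-1+2\cdot256^{1-\nu}\quad\text{and}\quad R\ge Le^{7\nu/\omega},\tag{3}$$

*then $\mathsf N>\nu\lfloor\sqrt{L/300}\rfloor$.*

**Lemma 2.** *If $\rho\ge1200$ and $R$ is large enough, then $\mathsf N=\Omega(\sqrt L\,\rho^{3/2}\log R)$.*

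**Lemma 3.** *Let $R\ge L$. There is an absolute $\delta_0>0$ such that deterministic schemes find an accepted point within the following numbers of queries:*

- *(a) $O(\sqrt L\,\rho^{3/2}\log R)$ if $\rho\ge1$;*
- *(b) $O(\sqrt L\log\frac2{1-\rho})$ if $\rho<1$;*
- *(c) $O(\sqrt L\log(L\log R))$ if $\rho=1$;*
- *(d) $O(\sqrt{L(\rho-1)}\log R)+n_0(L,\rho)$ if $1<\rho\le1+\delta_0$.*

**Proof of Theorem 1.** Lemma 3 gives the upper bounds for large $R$. For the lower bounds, apply Lemma 1 as follows.

- If $\rho<1$, take the largest $\nu$ with $256^{1-\nu}\ge1-\rho^2$, and $\omega=16^{-\nu}$.
- If $\rho=1$, take the largest $\nu$ with $7\nu16^\nu\le\log(R/L)$, and $\omega=16^{-\nu}$.
- If $1<\rho\le3/2$, take $\omega=\sqrt{\rho-1}/8$ and $\nu=\lfloor\omega\log(R/L)/7\rfloor$.

Since $\mathsf N$ is nondecreasing in $\rho$, the last case also covers $3/2\le\rho\le1200$. Lemma 2 covers the rest. The statement about germs is part of Lemma 4 below. ∎

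**Remark 1.** The threshold has a geometric explanation. For $\rho=C=1$, the function $K=G+\frac12\|\cdot\|^2$ is convex, and $x$ is accepted exactly when

$$\|\nabla K(x)\|^2\le2\langle\nabla K(x),x\rangle .$$

Think of $K$ as a multiple of the squared distance to a convex set. Points just outside the set are accepted wherever the supporting half-space has the origin in its interior. A hard set must therefore resemble a cone at every scale the solver can reach. It must also be bounded, by (2). Lemma 1 uses a cone that narrows slowly with the scale, and Lemma 3(c) finds the narrowing by bisection.

## 4. Consequences for IPAD

### 4.1 Total Work

**Theorem 2.** *Let $f=g=0$ in (1), and use constant parameters $\eta>2C$ in both blocks. Consider the functions $H$ that have an $M$-Lipschitz gradient, are $m$-weakly convex in each block, and have initial gap at most $\Delta>0$.*

*(a) Suppose $m<\eta+C$, and put $\kappa=\min\{C,\eta+C-m\}$. There is an inner scheme using $O(\sqrt{(M+\eta)/\kappa})$ queries per subproblem with which IPAD reaches $\|\nabla\Psi\|\le\varepsilon$ within $\lceil2(M+\eta+C)^2\Delta/(\eta\varepsilon^2)\rceil$ outer iterations.*

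*(b) Suppose $m\ge\eta+C$ and $M\ge\eta+1200C$. For every $n$ there is a dimension in which every inner scheme fails on some coercive KŁ function of the class, in the following sense. With probability above $1/2$, the first inner loop has not stopped after $n$ queries, although $\|\nabla\Psi\|\ge\sqrt{M\Delta}$ at all of them.*

The proof is in Appendix C.

**Remark 2.** By weak convexity, an accepted step $x$ decreases $\Psi$ by at least $(\eta-C-m/2)\|x\|^2$. So in the range $\eta+C\le m<2(\eta-C)$, the number of outer iterations has a uniform bound while the total work has none. The cause is that each block is tested against its own step, however small its gradient is compared with that of the other block.

**Remark 3.** Criterion 1 alone does not imply descent. For $f=g=0$ and $H=x^4-(2+\eta)x^2+y^2$, the sequence $(x^t,y^t)=((-1)^t,0)$ has zero residual at every step. Hence [1, Theorem 1] needs a further hypothesis, such as the one in Remark 2. Its argument treats a stationary point of a tilted subproblem as a global minimizer. Our results do not use that theorem.

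### 4.2 Nonsmooth Penalties

**Proposition 1.** *Let $G=h+q$, where $h$ is proper and lower semicontinuous and $\nabla q$ is $L$-Lipschitz. Suppose $\Delta=G(0)-\inf G<\infty$. Let $x_0=0$ and*

$$x_{i+1}\in\arg\min_x\ h(x)+\langle\nabla q(x_i),x\rangle+L\|x-x_i\|^2 .$$

*If $x_1=0$, it is accepted. Otherwise some $x_i$ with*

$$i\le2+27(L/C)^2\log\frac{2\Delta}{L\|x_1\|^2}$$

*is accepted, with residual $e=\nabla q(x_i)-\nabla q(x_{i-1})-2L(x_i-x_{i-1})$.*

This covers hard thresholding on the $\ell_0$ coding subproblem of [1], with the residual stated here. For $h=0$ the logarithm is at most $\log(8R)$. So in the range of Theorem 1 with $\rho=L$, no inner scheme improves on this elementary one by more than a constant factor.

## 5. Conclusions

On smooth weakly convex subproblems, with $L\ge1200C$ and $R$ large, the cost of the IPAD test is now known up to absolute constants. Free choice of the inner scheme gives a bounded cost exactly when the negative curvature of the subproblem is below the tolerance.

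The lower bounds use high dimension, and we have not optimized $R_0$ or the numerical constants. They concern the general framework. We prove no lower bound for the dictionary learning model itself.

## Appendix A: Proofs of Lemmas 1 and 2

Write $x=(x_1,\dots,x_N,x_\perp)\in\mathbb R^d$ and $r=\|x\|$, and set $x_{N+1}:=0$.

### A.1 Hiding a Chain

**Lemma 4.** *Let*

$$G(x)=\tfrac a2r^2+P_0(x_1)+\sum_{j=1}^N\big[P_j(x_j,x_{j+1})+Q_j(x_j)\big].$$

*Suppose that the following hold for all $d>N$, with fixed $c,c'>0$.*

1. *The $P_j$ are convex with $\Lambda$-Lipschitz gradients, the $Q_j$ are concave with $(a+\rho)$-Lipschitz derivatives, and $a+2\Lambda<L$.*
2. *For $j\ge1$, $P_j(s,t)=Q_j(s)=0$ whenever $s\le0\le t$.*
3. *$\|\nabla G(x)\|^2\ge r^2+c(1+r^2)$ whenever $x_N\le0$.*
4. *$\langle\nabla G(x),x\rangle\ge cr^2-c'$ for all $x$, and (2) holds strictly.*

*Then $\mathsf N>N$, even if queries reveal germs.*

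**Proof.** Put $\sigma=\sqrt{1+r^2}$. Define $G_\epsilon$ by adding $\sqrt\epsilon\,r^2$ to $G$ and replacing the $j$-th bracket by

$$P_j(x_j-\epsilon\sigma,\ x_{j+1}+\epsilon\sigma)+Q_j(x_j-\epsilon\sigma).$$

We have $\|\nabla\sigma\|\le1$ and $\|\nabla^2\sigma\|\le1/\sigma$, and the gradients of $P_j,Q_j$ are $O(\sigma)$. Here the constants depend on the chain but not on $d$ or $\epsilon$. By the chain rule, the substitution changes the curvature bounds $-\rho$ and $a+2\Lambda$ by $O(\epsilon)$. The added term raises both by $2\sqrt\epsilon$. Also

$$|G_\epsilon-G|=O(\sqrt\epsilon\,\sigma^2),\qquad\|\nabla G_\epsilon-\nabla G\|=O(\sqrt\epsilon\,\sigma).$$

Condition 4 makes $G$ grow quadratically. So we can fix a small $\epsilon$, independent of $d$, such that:

- $G_\epsilon$ satisfies Assumption 1;
- $\langle\nabla G_\epsilon(x),x\rangle\ge0$ outside some ball;
- every $x$ with $x_N\le\epsilon\sigma$ is rejected.

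For the last point, apply condition 3 after lowering $x_N$ by $\epsilon\sigma$.

Rotate $G_\epsilon$ uniformly at random, so that $x_j=\langle u_j,x\rangle$ for a random orthonormal frame. If $|x_j|<\epsilon\sigma$ for all $j\ge i$, then the brackets with $j\ge i$ vanish near $x$.

Consider an ideal run in which the $i$-th query is answered with those brackets deleted. Its $i$-th query depends only on the random seed and on $u_1,\dots,u_{i-1}$. So for $j\ge i$, Markov's inequality bounds the probability that $|x_j|\ge\epsilon\sigma$ at this query by $1/(\epsilon^2(d-N))$.

Take $d>N+2N^2/\epsilon^2$. With probability above $1/2$, none of these events occurs for $i\le j\le N$. The real and ideal runs then agree, and all $N$ queries are rejected. Averaging gives one rotation on which the given scheme fails with probability above $1/2$. ∎

### A.2 Proof of Lemma 1

Let $w=\lfloor\sqrt{L/300}\rfloor\ge2$, $N=\nu w$ and $\Lambda=128w^2$. Let $\chi(z)=\max\{-1,\min\{1,z\}\}$. Define convex $C^1$ functions by

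$$\phi_j(0)=0,\qquad\phi_j'(t)=1+\tfrac1w\,\chi\big(\omega\log t-\tfrac jw-1\big),$$

with $\log t=-\infty$ for $t\le0$. In Lemma 4 take $a=128-\rho$ and

$$Q_j(t)=-64t_+^2,\qquad P_0(t)=\tfrac\Lambda2(1-t)_+^2,\qquad P_j=\tfrac\Lambda2\operatorname{dist}^2(\cdot,\operatorname{epi}\phi_j).$$

Conditions 1 and 2 hold, since $a+2\Lambda\le288w^2<L$.

Let $x^+=((x_1)_+,\dots,(x_N)_+,0)$ and $n=x-x^+$. Then

$$K:=G+\tfrac\rho2r^2=64\|n\|^2+\sum_{j=0}^NP_j$$

is convex. Put $s_0=(1-x_1)_+$. For $j\ge1$, let $\xi_j$ be the first coordinate of the projection of $(x_j,x_{j+1})$ onto $\operatorname{epi}\phi_j$, and let $\theta_j=\phi_j'(\xi_j)\in[\frac12,\frac32]$. The point minus its projection equals $s_j(\theta_j,-1)$ for some $s_j\ge0$. Thus

$$\xi_j\le x_j,\qquad\phi_j(x_j)\le x_{j+1}+4s_j.\tag{4}$$

If $s_j>0$, then $x_{j+1}=\phi_j(\xi_j)-s_j$ and

$$\theta_jx_j-x_{j+1}=(1+\theta_j^2)s_j+b_j,\qquad b_j=\int_0^{\xi_j}t\phi_j''(t)\,dt\in\big[0,\tfrac\omega wx_j^+\big].\tag{5}$$

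Finally, $\nabla K=\Lambda\pi+128n$, where $\pi_j=\theta_js_j-s_{j-1}$ and $\pi_\perp=0$. Put $V^2=w^2\|s\|^2+\|n\|^2$.

In Steps 1–3 we assume $x_N\le0$, so that $s_N=0$.

**Step 1: the penalty gradients cannot cancel.** Summing the identity

$$(\theta s-s')^2=(\theta-1)(\theta s^2-s'^2)+\theta(s-s')^2$$

gives

$$\|\pi\|^2\ge(1-\theta_1)s_0^2+\sum_{j=1}^{N-1}\big[(\theta_j-1)^2+\theta_j-\theta_{j+1}\big]s_j^2 .$$

We claim that the coefficient of each nonzero $s_j^2$ is at least $1/(4w^2)$. If $s_0>0$, then $\xi_1<1$ and $\theta_1=1-1/w$. For $j\ge1$ with $s_j>0$ we have $\xi_{j+1}<\phi_j(\xi_j)$, and there are two cases.

- If $\xi_j\le0$, both slopes equal $1-1/w$.
- If $\xi_j>0$, then $\xi_{j+1}\le(1+1/w)\xi_j$. The numbers $z_j=\omega\log\xi_j-j/w-1$ therefore satisfy $z_{j+1}\le z_j-1/(2w)$, so $\theta_{j+1}\le\theta_j$. When $|z_j|\ge1/2$ we have $(\theta_j-1)^2\ge1/(4w^2)$. Otherwise $\theta_j-\theta_{j+1}\ge1/(2w^2)$.

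This proves the claim. Next,

$$\langle\pi,n\rangle=-s_0n_1+\sum_{j=1}^{N-1}s_j(\theta_jn_j-n_{j+1})\ge0 .$$

Indeed, the last bracket equals $-n_{j+1}\ge0$ if $x_j>0$. If $x_j\le0$ it is at least $\theta_jx_j-x_{j+1}$, which is positive by (5) when $s_j>0$. Hence $\|\nabla K\|^2\ge4096V^2$.

**Step 2: the radial derivative is small.** By (5) and $-s_0x_1\le s_0^2$,

$$\langle\nabla K,x\rangle\le512V^2+128\,\omega Vr .$$

Expanding $\|\nabla K-\rho x\|^2$ and using $2\rho\le4$ yields

$$\|\nabla G\|^2\ge2048V^2-512\,\omega Vr+\rho^2r^2\ge1024V^2+(\rho^2-64\omega^2)r^2 .$$

**Step 3: some constraint is violated.** By (4), $(1-1/w)x_j^+\le x_{j+1}^++4s_j$. We also have $x_N^+=0$ and $(1-1/w)^{-w}\le4$. It follows that

$$\|x^+\|\le4\cdot4^\nu N\|s\|\le16^\nu w\|s\|,$$

so $r^2\le256^\nu V^2$. Therefore

$$\|\nabla G\|^2-r^2\ge512V^2+\big(\rho^2-1+2\cdot256^{1-\nu}-64\omega^2\big)r^2 .$$

The bracket is positive by (3), and $V+r\ge s_0+|x_1|\ge1$. This proves condition 3.

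**Step 4: the gap.** Now let $x$ be arbitrary, and put $B=e^{3\nu/\omega}$. Every $\phi_j$ has slope $1+1/w$ beyond $B$. So (4) gives $(1+1/w)x_j^+\le x_{j+1}^++4s_j+B$. Taking norms, we get $\|x^+\|\le4w\|s\|+wB\sqrt N$. Thus

$$K\ge64V^2\ge2r^2-4w^2NB^2 .$$

Convexity now gives $\langle\nabla G,x\rangle\ge K(x)-K(0)-\rho r^2\ge r^2/2-c'$.

Moreover $G(0)=\Lambda/2$, $\|\nabla G(0)\|=\Lambda$ and $\inf G\ge-4w^2NB^2$. Hence

$$\frac{L(G(0)-\inf G)}{\|\nabla G(0)\|^2}<L\nu B^2\le R .$$

Condition 4 holds, and Lemma 4 applies. ∎

### A.3 Proof of Lemma 2

Set

$$a=\rho/52,\qquad w=\lfloor2\sqrt{L/\rho}\rfloor,\qquad\theta=1-1/w,\qquad\alpha=21/a<1,$$

and define $q>1$ by $1-q^{-2}=\alpha^2/w$. Put $x_0=1$, $s_N=0$, and $s_j=(\theta x_j-x_{j+1})_+$ for $0\le j<N$. Take

$$P_j=\tfrac32aw^2s_j^2,\qquad Q_j(t)=a\int_0^t(v_j(\tau)-\tau)\,d\tau,\qquad v_j(t)=\max\{-|t|,\ t-q^j\}.$$

Conditions 1 and 2 of Lemma 4 hold with $\Lambda=6aw^2$.

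We have $\nabla G=3aw^2\pi+av$, where $\pi_j=\theta s_j-s_{j-1}$ and $v=(v_1(x_1),\dots,v_N(x_N),x_\perp)$. The triangle inequality gives $\|\pi\|\ge\|s\|/w$. Each $v_j$ is 1-Lipschitz, $v_{j+1}(\theta t)\le\theta v_j(t)$, and $v_0(x_0)=0$. Therefore

$$\langle\pi,v\rangle=\sum_{j=0}^{N-1}s_j\big(\theta v_j(x_j)-v_{j+1}(x_{j+1})\big)\ge-\|s\|^2 .$$

With $W=w\|s\|+\|v\|$, it follows that

$$\|\nabla G\|^2\ge a^2(3w^2\|s\|^2+\|v\|^2)\ge\tfrac34a^2W^2.\tag{6}$$

Suppose $x_N\le0$, and let $k\in\{0,\dots,N-1\}$ be the last index with $x_k>q^k/2$. For $j>k$ we have $|x_j|=|v_j(x_j)|$. For all $j$ we have $|x_j|\le|v_j(x_j)|+q^j$. Thus $r\le\|v\|+q^k\sqrt w/\alpha$.

For $1\le i\le\min\{w,N-k\}$,

$$x_{k+i}\ge\theta^ix_k-\sqrt w\|s\|\ge q^k/8-\sqrt w\|s\| .$$

One of these coordinates is at most $\|v\|/\sqrt w$, because either $x_N$ is among them or there are $w$ of them. Hence $q^k\sqrt w\le8W$. This gives $W\ge1/8$ and $r\le9W/\alpha$. By (6), $\|\nabla G\|\ge2\max\{r,1\}$, which proves condition 3.

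The bound $tv_j(t)\ge t^2-q^j|t|$ and the convexity of $\sum P_j\ge0$ give the first part of condition 4. Also $\inf G\ge-aNq^{2N}$, $G(0)=\frac32aw^2\theta^2$ and $\|\nabla G(0)\|=3aw^2\theta$. So (2) holds strictly if $LNq^{2N}\le R$.

Since $q^2\le e^{2\alpha^2/w}$, this is true for $N=\lfloor w\log R/(4\alpha^2)\rfloor$ and large $R$. This $N$ has order $\sqrt L\rho^{3/2}\log R$. ∎

## Appendix B: Proof of Lemma 3

Subscripts now index iterates. Every scheme stops as soon as it queries an accepted point. We may therefore assume that all its queries are rejected and derive a contradiction within the stated budget.

We use one known result. Let $\phi$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $y^*$. Starting from $u$, a deterministic method using $n$ gradient queries finds $y$ with $\|\nabla\phi(y)\|=O(\Lambda\|u-y^*\|/n^2)$. See [15, Theorem 6.1 and Remark 3.1] and [16].

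Suppose $\phi$ is also $\mu$-strongly convex, and let $\varepsilon\le1$. Then $O(\sqrt{\Lambda/(\varepsilon\mu)})$ queries give $\|\nabla\phi(y)\|\le\frac{\varepsilon\mu}2\|u-y^*\|$. This implies $\|y-u\|\ge\frac12\|u-y^*\|$, so

$$\|\nabla\phi(y)\|\le\varepsilon\mu\|y-u\|.\tag{7}$$

In particular, let $\phi=k+\lambda\|\cdot-u\|^2$ with $k\ge0$ convex. Then (7) with $\varepsilon=1/2$ gives $\phi(y)-\min\phi\le\phi(y)/4$, and hence

$$\phi(y)\le2\min\phi.\tag{8}$$

### B.1 The Basic Scheme and Part (a)

Let $\bar\rho=\max\{\rho,1\}$, $\Delta=G(0)-\inf G$ and $x_0=0$. Apply (7) to $G+\bar\rho\|\cdot-x_i\|^2$. With $O(\sqrt{L/\bar\rho})$ queries it gives $x_{i+1}=x_i+d$ such that $\|\nabla G(x_{i+1})+2\bar\rho d\|\le\frac{\bar\rho}2\|d\|$. Thus

$$\|\nabla G(x_{i+1})\|\le\tfrac52\bar\rho\|d\|,\qquad-\langle\nabla G(x_{i+1}),d\rangle\ge\tfrac32\bar\rho\|d\|^2 .$$

By weak convexity, $G(x_i)-G(x_{i+1})\ge\bar\rho\|d\|^2$.

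For $i\ge1$ put $r_i=\|x_i\|$ and $E_i=G(x_1)-G(x_i)+\frac{\bar\rho}2r_1^2\le\Delta$. Weak convexity at $x_1$ yields

$$E_i\le\bar\rho\big(-\tfrac12r_1^2+\tfrac72r_1r_i+\tfrac12r_i^2\big)\le7\bar\rho r_i^2.\tag{9}$$

Rejection of $x_{i+1}$ implies $\|d\|>2r_{i+1}/(5\bar\rho)$. Therefore

$$E_{i+1}-E_i\ge E_{i+1}/(44\bar\rho^2).\tag{10}$$

Finally, $\|\nabla G(0)\|\le4Lr_1$, so $r_1>0$ and

$$\Delta\le16LRr_1^2.\tag{11}$$

Thus $E_i/E_1\le32LR$, and there are $O(\bar\rho^2\log R)$ steps. This proves (a).

### B.2 Rescaling and Polishing

Let $\beta_0$ be a sufficiently small absolute constant, and let $\delta_0=\beta_0/160$. Each remaining part will choose $\beta>0$ with $160(\bar\rho-1)\le\beta\le\beta_0$. Define

$$K(z)=G(x_1+z)-G(x_1)-\langle\nabla G(x_1),z\rangle+\tfrac{\bar\rho}2\|z\|^2,\qquad k_t(y)=K(ty)/t^2 .$$

Each $k_t$ is convex and nonnegative, vanishes at $0$, and has a $2L$-Lipschitz gradient. Put $\gamma=r_1+\|\nabla G(x_1)\|\le5r_1$ and $t_*=16\gamma/\beta$. We use only scales $t\ge t_*$. The gap bound gives

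$$k_t(y)\ge\tfrac12\|y\|^2-\tfrac\beta{16}\|y\|-\Delta/t^2.\tag{12}$$

Let $p=\nabla k_t(y)$. If $x_1+ty$ is rejected, then $\|p-\bar\rho y\|>\|y\|-\gamma/t$. Hence $\|p-\bar\rho y\|^2\ge\|y\|^2-2\gamma\|y\|/t$. Expanding, we find that every query with $\|y\|\le8$ satisfies

$$k_t(y)\le\langle p,y\rangle\le\tfrac12\|p\|^2+\beta.\tag{13}$$

**Lemma 5 (polishing).** *Let $k=k_t$, $\tau\ge\beta$ and $\|u\|+6\sqrt{k(u)}\le8$. In $n=O(\log(2+k(u)/\tau))$ steps of $O(\sqrt L)$ queries, one finds an accepted point or a point $y$ with $k(y)\le2\tau$, $\|y-u\|\le6\sqrt{k(u)}$ and*

$$\|u\|^2-\|y\|^2\le1.31\,k(u)+0.04\sqrt{k(u)}+n\beta/2 .$$

**Proof.** Start at $y_0=u$. Obtain $y_i$ by applying (7) to $k+2\|\cdot-y_{i-1}\|^2$ with $\varepsilon=10^{-4}$. Write $p_i=\nabla k(y_i)$ and $d_i=y_{i-1}-y_i$. Then

$$\|d_i-p_i/4\|\le10^{-4}\|p_i\|,\qquad k(y_{i-1})-k(y_i)\ge0.24\|p_i\|^2 .$$

Stop at the first $n$ with $\|p_n\|^2\le2\tau$.

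For $i<n$, (13) gives $k(y_i)\le\|p_i\|^2$, so $k(y_i)\le k(y_{i-1})/1.24$. Hence $\|p_i\|\le2.05\cdot0.9^{i-1}\sqrt{k(u)}$ for $i\le n$. This bounds $n$, and it gives

$$\sum\|p_i\|\le21\sqrt{k(u)},\qquad\sum\|d_i\|\le6\sqrt{k(u)}.$$

The bound on $p_i$ uses (13) only at earlier points. So, by induction, all $y_i$ lie in the ball where (13) is valid. In particular $k(y_n)\le2\tau$.

Using (13) once more,

$$\|y_{i-1}\|^2-\|y_i\|^2=2\langle d_i,y_i\rangle+\|d_i\|^2\le0.313\|p_i\|^2+0.0016\|p_i\|+\beta/2 .$$

Sum this, using $\sum\|p_i\|^2\le k(u)/0.24$. ∎

**A starting point.** Run the basic scheme until $t=\|x_i-x_1\|\ge4t_*$. By (9) and (10), this takes $O(\log(1/\beta))$ steps. Since $G(x_i)\le G(x_1)$, the value of $k_t$ at the unit vector $(x_i-x_1)/t$ is at most $\bar\rho/2+\gamma/t\le0.6$.

Polish this vector with $\tau=\beta$. For small $\beta_0$, the result satisfies $\|y\|^2\ge0.1$. Put $a=t\|y\|$ and $u=y/\|y\|$. With $O(\sqrt L\log(1/\beta))$ queries we have obtained

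$$a\ge t_*,\qquad\|u\|=1,\qquad k_a(u)\le20\beta.\tag{14}$$

### B.3 Part (b)

If $\rho<1$, then $K$ is $(1-\rho)$-strongly convex, so $k_a(u)\ge(1-\rho)/2$. This contradicts (14) for $\beta=\min\{\beta_0,(1-\rho)/50\}$.

### B.4 Part (c)

Let $J=\lceil\log_2(8L\log(16\sqrt{LR}))\rceil$, $\beta=\beta_0\,128^{-2J}$ and $\vartheta=1/32$. Define

$$D_t(u)=\min_y\sqrt{k_t(y)+\|y-u\|^2}.$$

This function is 1-Lipschitz in $u$. We maintain scales $a<b$, a point $u$ and a number $h$ with

$$D_a(u)\le\vartheta h,\qquad D_b(u)\ge h.\tag{15}$$

Initially take $a,u$ from (14), $b=16\sqrt{LR}\,a$ and $h=1/4$. The first inequality follows from (14). By (11) and (12), $k_b\ge1/16$ within distance $1/4$ of $u$, which gives the second.

A round has two stages, each using $O(\sqrt L)$ queries.

*Improve the point.* By (8), find $y$ with $k_a(y)+\|y-u\|^2\le(2\vartheta h)^2$. Polish it to a point $u'$ with $k_a(u')\le(\vartheta^2h/4)^2$. Then $\|u'-u\|\le14\vartheta h\le h/2$, so $D_b(u')\ge h/2$.

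*Halve the interval.* Put $c=\sqrt{ab}$. By (8), compute a number $\hat D\in[D_c(u'),2D_c(u')]$.

- If $\hat D\le\vartheta h/2$, replace $(a,b,u,h)$ by $(c,b,u',h/2)$.
- Otherwise replace it by $(a,c,u',\vartheta h/4)$.

Both choices preserve (15).

Through $J$ rounds we have $h\ge\frac14128^{-J}$, so $\beta\le16\beta_0h^2$. All the points $u,y,u'$ stay within distance $1/4$ of the initial unit vector. Thus the hypotheses of Lemma 5 hold throughout.

After $J$ rounds, $1-a/b\le\log(b/a)\le1/(8L)$. Improve the point once more, so that $k_b(u')\ge h^2/4\ge2k_a(u')$. Query $p=\nabla k_b(u')$. Convexity gives

$$b(b-a)\langle p,u'\rangle\ge K(bu')-K(au')\ge\tfrac12b^2k_b(u').$$

Hence $\langle p,u'\rangle\ge4Lk_b(u')$. Smoothness and nonnegativity give $\frac12\|p\|^2\le2Lk_b(u')$. So (13) forces $Lh^2/2\le\beta$, a contradiction. The total cost is $O(\sqrt L\,J)$.

### B.5 Part (d)

Let $\beta=160(\rho-1)$, $\lambda=10^{-4}$ and $T=1/(80\sqrt\beta)\ge1$. Starting from (14), we maintain a scale $a$ and a unit vector $u$ with $k_a(u)\le\lambda$.

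Put $b=ae^T$, and apply (8) to $\phi=k_b+\lambda\|\cdot-u\|^2$. This costs $O(\sqrt L)$ queries. Call the attempt successful if $\phi(y)\le\lambda/16$. In that case $\|y\|\ge3/4$, and $(b\|y\|,y/\|y\|)$ is a new valid pair.

Each success multiplies $a$ by at least $e^{T/2}$. We have $a\ge r_1$, and (12) gives $a^2\le4\Delta$. So, by (11), there are $O(\log R/T)$ successes. It remains to finish after the first failure, at a cost independent of $R$.

At that failure, $\min\phi>\lambda/32$. Polish $u$ to a point $u'$ with $k_a(u')\le2\beta$ and $\|u'-u\|\le1/16$. For $0\le s\le T$ let

$$\Phi(s)=\min_y\ k_{ae^s}(y)+\frac{\|y-u'\|^2}{2T}.$$

Let $y(s)$ be the minimizer, and put $p(s)=\nabla k_{ae^s}(y(s))=(u'-y(s))/T$. Then $\|y(s)\|\le\|u'\|\le2$ and $\frac12\|p\|^2\le\Phi/T$. Differentiating the minimum gives

$$\Phi'=\langle p,y\rangle-2k_{ae^s}(y)\le\langle p,y\rangle .$$

Suppose that $\langle p,y\rangle\le\frac12\|p\|^2+2\beta$ for all $s$. Then $\Phi'\le\Phi/T+2\beta$ and $\Phi(0)\le2\beta$, so $\Phi(T)\le9\beta T$. It follows that $\|y(T)-u'\|\le1/16$ and $k_b(y(T))\le\sqrt\beta\le\lambda/64$. Thus $\phi(y(T))\le\lambda/32$, which is impossible.

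So some pair $(s,y(s))$ violates (13) by more than $\beta$. On the ball $\|y\|\le8$, the gradient $\nabla k_{ae^s}(y)$ is $O(L)$-Lipschitz in $(s,y)$. By strong convexity, $y(s)$ is $O(LT)$-Lipschitz.

Now query approximations of $y(s)$ on a grid in $[0,T]$. A mesh and an accuracy depending only on $L$ and $\beta$ suffice to produce a violation of (13). The cost is some number $n_0(L,\rho)$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2(a).** Each subproblem $G$ is $(C-\kappa)$-weakly convex. So $\phi=G+\frac12(C-\kappa/2)\|\cdot\|^2$ is $\kappa/2$-strongly convex. By (7), the stated number of queries gives $x$ with $\|\nabla\phi(x)\|\le\frac\kappa4\|x\|$. This point is accepted. Strong convexity gives $\phi(x)\le\phi(0)$, so $G(x)\le G(0)$.

With $z=(x,y)$, each outer iteration therefore satisfies

$$\Psi(z^{t-1})-\Psi(z^t)\ge\tfrac\eta2\|z^t-z^{t-1}\|^2,\qquad\|\nabla\Psi(z^t)\|\le(M+\eta+C)\|z^t-z^{t-1}\| .$$

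Summing over $t$ proves the claim. ∎

**Proof of Theorem 2(b).** Normalize $C=1$. Apply Lemma 1 with $L=1200$, $\rho=1$, $\nu=n$, $\omega=16^{-n}$ and $R$ large. Let $G_\epsilon$ be the resulting randomly rotated function from Lemma 4. Choose $r_0$ so that $\langle\nabla G_\epsilon(x),x\rangle\ge0$ for $\|x\|\ge r_0$. Put

$$\tilde G=G_\epsilon+\eta(\|x\|-r_0)_+^2,\qquad F=\tilde G-\tfrac\eta2\|x\|^2 .$$

The added term reveals nothing about the rotation, and $\|\nabla\tilde G\|\ge\|\nabla G_\epsilon\|$ everywhere. So the lower bound persists for $\tilde G$. The function $F$ is coercive, with curvature in $[-(\eta+1),\eta+1200]$.

Start IPAD at the origin, with $y\in\mathbb R$ and

$$H(x,y)=\zeta^2F(x/\zeta)+\tfrac M2\big(y-\sqrt{\Delta/M}\big)^2 .$$

For small $\zeta>0$ the initial gap is at most $\Delta$. The function is definable in the real exponential field, which is o-minimal [18]. Definable $C^1$ functions have the KŁ property [17].

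Up to a constant, the first subproblem is $\zeta^2\tilde G(x/\zeta)$, and Criterion 1 is invariant under this scaling. Throughout that inner loop $y=0$, so $|\partial_yH|=\sqrt{M\Delta}$. ∎

**Proof of Proposition 1.** Put $r_i=\|x_i\|$ and $d=x_{i+1}-x_i$. The descent lemma gives $G(x_i)-G(x_{i+1})\ge\frac L2\|d\|^2$. The optimality condition shows that the stated residual lies in $\partial G(x_{i+1})$, and its norm is at most $3L\|d\|$. This settles the case $x_1=0$.

Let $E_i=G(x_1)-G(x_i)+\frac L2r_1^2\le\Delta$. By smoothness and the minimality of $x_1$,

$$G(x_i)\ge h(x_i)+q(0)+\langle\nabla q(0),x_i\rangle-\tfrac L2r_i^2\ge G(x_1)+\tfrac L2r_1^2-\tfrac{3L}2r_i^2 .$$

Thus $E_i\le\frac{3L}2r_i^2$. If the residual at $x_{i+1}$ fails the test, then $\|d\|>Cr_{i+1}/(3L)$. In that case

$$E_{i+1}-E_i\ge\frac{C^2}{27L^2}E_{i+1}.$$

Since $E_1=\frac L2r_1^2$ and $E_i\le\Delta$, the bound follows. ∎
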